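\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of asymptotic normality for the penalized\\
signatures-based spatial autoregressive model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\rule{\linewidth}{0.4pt}\\
We give a short, self-contained proof of Frévent's rate of convergence and
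central limit theorem for the ridge estimator of a spatial autoregressive model
with signature covariates. It rests on an exact formula for the quasi
log-likelihood and on one counting bound for cumulants.\\
No limit theorem for quadratic forms or martingales is invoked. Four moments of
the errors suffice, and several of the original assumptions are not needed.\\
\rule{\linewidth}{0.4pt}

\section{Introduction}

In a spatial autoregressive (SAR) model, the response at each site depends on
covariates and on the responses at neighboring sites. The asymptotic theory of
its quasi-maximum likelihood estimator was developed by \citet{lee}, and
penalized estimators were studied by \citet{liu}. For functional covariates,
\citet{frevent} took the coefficients of a truncated signature as regressors and
added a ridge penalty (see also \citealp{frevent25}; all numbering and
comparisons below refer to the arXiv version). The main result proved in that
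paper consists of its Theorems 1 and 2, which give the rate of convergence and
the asymptotic normality of this estimator, called PenSSAR.

The existing proof follows the scheme of \citet{fanli} and \citet{liu}. The score
and the expected Hessian are computed block by block, and the third derivatives
are controlled by an assumption. Two probabilistic results are imported: the law
of large numbers of \citet{lee} for the Hessian, and the central limit theorem of
\citet{kp} for linear-quadratic forms, which in turn rests on a martingale
central limit theorem.

We replace these steps by combining two known ideas. The first is to divide the
coefficients by the standard deviation of the errors. It is due to \citet{olsen}
for the Tobit model, and \citet{lxl} used it to prove consistency in SAR models
by concavity. Here it makes the random part of the log-likelihood exactly
quadratic, so that the score, the Hessian and its sign can all be read from one
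formula. The second is to bound cumulants by counting connected tuples, as in
\citet{janson}. See \citet{feray} for extensions of this method, and \citet{jl}
for its use with truncation. A single bound of this kind gives both the law of
large numbers and the central limit theorem that we need.

Section~\ref{sec:model} lists the textbook facts that we use, describes the model
and states the results. Section~\ref{sec:disc} compares the two arguments. The
complete proof is in Appendices~\ref{app:l1} to~\ref{app:t2}.

\section{The penalized signatures-based model}\label{sec:model}

\subsection{Concept of cumulants}

\begin{definition}(Joint cumulant)
For real random variables $U_1,\dots,U_k$ with finite $k$th moments, let
$$\kappa(U_1,\dots,U_k)=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!
\prod_{J\in\Pi}\E\Big(\prod_{l\in J}U_l\Big),$$
where $\Pi$ runs over the partitions of $\{1,\dots,k\}$. Write
$\kappa_k(U)=\kappa(U,\dots,U)$, so that $\kappa_2(U)$ is the variance $\V(U)$.
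\end{definition}

We use three classical facts. The algebraic properties behind them are collected
in \citet[Section~2.2]{feray}.
\begin{itemize}
\item[(C1)] The map $\kappa$ is multilinear. By Hölder's inequality,
$|\kappa(U_1,\dots,U_k)|\le c_k\max_l\E|U_l|^k$, where $c_k$ depends only on $k$.
\item[(C2)] If $U_1,\dots,U_k$ can be split into two nonempty families that are
independent of each other, then $\kappa(U_1,\dots,U_k)=0$.
\item[(C3)] If $\kappa_2(U_N)\to\theta\ge0$ and $\kappa_k(U_N)\to0$ for every
$k\ge3$, then $U_N-\E(U_N)\tod\mathcal N(0,\theta)$. This is the method of
moments, since central moments are polynomials in $\kappa_2,\kappa_3,\dots$
\end{itemize}

\subsection{Model}

The vector of responses at $N$ sites satisfies
$$\mathbf Y_N=\rho^*V_N\mathbf Y_N+\chi_N\gamma^*+\boldsymbol\varepsilon_N .$$
Here $V_N$ is a nonrandom $N\times N$ matrix of weights, and the errors
$\varepsilon_i$ are independent copies of a variable with mean $0$ and variance
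$\sigma_*^2>0$. Row $i$ of $\chi_N$ lists the signature coefficients (iterated
integrals) of the $i$th functional covariate up to a fixed order, starting with
the constant $1$. Signatures enter only through this matrix. We put
$S_N(\rho)=I_N-\rho V_N$, $S_N=S_N(\rho^*)$ and $G_N=V_NS_N^{-1}$. The symbol
$\|\cdot\|$ denotes the Euclidean norm and the associated operator norm.

\paragraph{Estimation}\mbox{}\\
The parameter is $\Psi=(\sigma^2,\rho,\gamma^\top)^\top\in\R^d$, where $d$ is
fixed, $\sigma>0$ and $\rho$ belongs to a compact set $\mathcal R$. Its true value
is $\Psi^*$. Given numbers $\lambda_N\ge0$, the quasi log-likelihood and the
penalized criterion are
\begin{align*}
\ell_N(\Psi)&=-\frac N2\ln(2\pi)+\ln\left|\det\frac{S_N(\rho)}{\sigma}\right|
-\frac12\left\|\frac{S_N(\rho)\mathbf Y_N-\chi_N\gamma}{\sigma}\right\|^2,\\
Q_N(\Psi)&=\ell_N(\Psi)-N\lambda_N\sum_{j=4}^d\Psi_j^2 .
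\end{align*}

\paragraph{Assumptions and results}\mbox{}\\
We work under the following conditions (\textbf{Assumptions A}). Each is implied
by the items of Assumptions~I of \citet{frevent} shown in brackets.
\begin{itemize}
\item[i.] $\E(\varepsilon_1^4)<\infty$. [I(i)]
\item[ii.] $S_N$ is invertible, and the absolute row and column sums of $V_N$ and
$S_N^{-1}$ are bounded independently of $N$. [I(iii), I(iv)]
\item[iii.] The entries of $\chi_N$ are nonrandom and bounded independently of
$N$. [I(v)]
\item[iv.] $\rho^*$ is an interior point of $\mathcal R$. [I(vi)]
\item[v.] With $z_N=G_N\chi_N\gamma^*$, the least eigenvalue of
$N^{-1}[\chi_N,z_N]^\top[\chi_N,z_N]$ has a positive lower limit. [I(vii)]
\end{itemize}

As in that paper, let $a_N=2\lambda_N\max_{j\ge4}|\Psi_j^*|$, $b_N=2\lambda_N$ and
$$A=-\frac1N\nabla^2\ell_N(\Psi^*),\qquad
P_2=2\lambda_N\operatorname{diag}(0,0,0,1,\dots,1),\qquad P_1=P_2\Psi^* .$$
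Let $\mu_k=\E(\varepsilon_1^k)/\sigma_*^k$, let $\omega_N$ be the vector of
diagonal entries of $G_N$, and let $\mathbf 1_N$ be the vector of ones. In this
notation, the symmetric matrix $\Sigma_N$ of \citet{frevent} has the following
blocks, indexed in the order $(\sigma^2,\rho,\gamma)$:
\begin{equation}\label{eq:Sigma}
\begin{gathered}
\Sigma_N^{11}=\frac{\mu_4-1}{4\sigma_*^4},\qquad
\Sigma_N^{12}=\frac{(\mu_4-1)\tr G_N}{2N\sigma_*^2}
+\frac{\mu_3\mathbf 1_N^\top z_N}{2N\sigma_*^3},\qquad
\Sigma_N^{13}=\frac{\mu_3\mathbf 1_N^\top\chi_N}{2N\sigma_*^3},\\
\Sigma_N^{22}=\frac1N\left[\frac{\|z_N\|^2}{\sigma_*^2}
+\tr\big((G_N+G_N^\top)G_N\big)+(\mu_4-3)\|\omega_N\|^2
+\frac{2\mu_3\omega_N^\top z_N}{\sigma_*}\right],\\
\Sigma_N^{23}=\frac{z_N^\top\chi_N}{N\sigma_*^2}
+\frac{\mu_3\omega_N^\top\chi_N}{N\sigma_*},\qquad
\Sigma_N^{33}=\frac{\chi_N^\top\chi_N}{N\sigma_*^2}.
\end{gathered}
\end{equation}

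\begin{theorem}\label{th1}
Suppose that Assumptions A hold and $b_N\to0$. There is a fixed open neighborhood
of $\Psi^*$ in which, with probability tending to one, $Q_N$ has exactly one
stationary point $\hat\Psi$, and this point is a local maximizer. Moreover,
$$\|\hat\Psi-\Psi^*\|=\OP(N^{-1/2}+a_N).$$
\end{theorem}

\begin{theorem}\label{th2}
Suppose in addition that $\sqrt N a_Nb_N\to0$ and $\Sigma_N\to\Sigma$. Then
$$\sqrt N\big[(\E(A)+P_2)(\hat\Psi-\Psi^*)+P_1\big]\tod\mathcal N(0,\Sigma).$$
\end{theorem}

\begin{remark}
These statements contain Theorems 1 and 2 of \citet{frevent}. The latter theorem
assumes $\sqrt Na_N=O(1)$ and $b_N\to0$, which give $\sqrt Na_Nb_N\to0$. It also
presupposes that $\Sigma_N$ converges, since its limit law is written
$\mathcal N(0,\lim\Sigma_N)$. The matrix $\Sigma$ may be singular.
\end{remark}

\begin{remark}
By uniqueness, every consistent sequence of local maximizers of $Q_N$ equals
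$\hat\Psi$ with probability tending to one. Both conclusions therefore hold for
any such sequence.
\end{remark}

\section{Discussion}\label{sec:disc}

The argument of \citet{frevent} has three probabilistic inputs: a componentwise
bound on the score, the Hessian law of \citet{lee} and the central limit theorem
of \citet{kp}. Here all three follow from the counting bound~\eqref{eq:cum}, whose
proof takes one paragraph. On the analytic side, formula~\eqref{eq:exact} replaces
the blockwise differentiation. In its coordinates the random part of the Hessian
does not depend on the parameter, so there is no random third derivative to
control. The expected Hessian appears as minus a sum of squares. This gives its
negative definiteness, which the original argument needs but does not verify.
The last step, maximizing a strongly concave function, is standard.

Some hypotheses disappear along the way. We do not use Assumptions I(ii), I(viii)
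and I(ix), the bound on $S_N^{-1}(\rho)$ in I(vi), or moments of order above four.
Theorem~\ref{th2} also allows $\lambda_N=o(N^{-1/4})$, whereas $\sqrt Na_N=O(1)$
forces $\lambda_N=O(N^{-1/2})$ as soon as one penalized coefficient is nonzero.

As in the original statements, the truncation order is fixed and the maximizer is
local. Theorems 3 to 5 of \citet{frevent} concern a different estimator, based on
projections. They are stated there without proof and are not considered here.

\begin{thebibliography}{99}

\bibitem[Fan and Li(2001)]{fanli}
J.~Fan and R.~Li. Variable selection via nonconcave penalized likelihood and its
oracle properties. \emph{Journal of the American Statistical Association},
96:1348--1360, 2001.

\bibitem[F\'eray(2018)]{feray}
V.~F\'eray. Weighted dependency graphs. \emph{Electronic Journal of Probability},
23(93):1--65, 2018. arXiv:1605.03836.

\bibitem[Fr\'event(2023)]{frevent}
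C.~Fr\'event. A functional spatial autoregressive model using signatures.
arXiv:2303.12378, 2023.

\bibitem[Fr\'event(2025)]{frevent25}
C.~Fr\'event. A signature-based functional spatial autoregressive model.
\emph{Electronic Journal of Statistics}, 19(2):4541--4574, 2025.

\bibitem[Janisch and Leh\'ericy(2022)]{jl}
M.~Janisch and T.~Leh\'ericy. Berry--Esseen-type estimates for random variables
with a sparse dependency graph. arXiv:2212.02590, 2022.

\bibitem[Janson(1988)]{janson}
S.~Janson. Normal convergence by higher semiinvariants with applications to sums
of dependent random variables and random graphs. \emph{Annals of Probability},
16(1):305--312, 1988.

\bibitem[Kelejian and Prucha(2001)]{kp}
H.~H. Kelejian and I.~R. Prucha. On the asymptotic distribution of the Moran $I$
test statistic with applications. \emph{Journal of Econometrics}, 104:219--257,
2001.

\bibitem[Lee(2004)]{lee}
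L.-F. Lee. Asymptotic distributions of quasi-maximum likelihood estimators for
spatial autoregressive models. \emph{Econometrica}, 72(6):1899--1925, 2004.

\bibitem[Liu et~al.(2022)]{lxl}
T.~Liu, X.~Xu and L.-F. Lee. Consistency without compactness of the parameter
space in spatial econometrics. \emph{Economics Letters}, 210, 2022.

\bibitem[Liu et~al.(2018)]{liu}
X.~Liu, J.~Chen and S.~Cheng. A penalized quasi-maximum likelihood method for
variable selection in the spatial autoregressive model. \emph{Spatial
Statistics}, 25:86--104, 2018.

\bibitem[Olsen(1978)]{olsen}
R.~J. Olsen. Note on the uniqueness of the maximum likelihood estimator for the
Tobit model. \emph{Econometrica}, 46:1211--1215, 1978.

\end{thebibliography}

\appendix
\bigskip

\noindent From now on Assumptions A hold, the index $N$ is usually omitted, and
$e=\boldsymbol\varepsilon_N/\sigma_*$. The letter $C$ denotes nonrandom constants
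independent of $N$, whose values may change between occurrences.

Call a sequence of random variables $T=e^\top Me+m^\top e+t$ a \emph{regular form}
if the matrix $M$, the vector $m$ and the number $t$ are nonrandom, and if the
absolute row and column sums of $M$ and the entries of $m$ are bounded
independently of $N$. In that case
$$\|Me+m\|^2=e^\top M^\top Me+2(M^\top m)^\top e+\|m\|^2$$
is also a regular form, because the maximal absolute row sum and column sum are
submultiplicative.

\begin{lemma}\label{lem1}
A regular form satisfies $\V(T)=O(N)$. If $\V(T)/N\to\theta$, then
$(T-\E(T))/\sqrt N\tod\mathcal N(0,\theta)$. Its variance is
\begin{equation}\label{eq:var}
\V(T)=\|m\|^2+\tr\big((M+M^\top)M\big)+(\mu_4-3)\sum_iM_{ii}^2
+2\mu_3\sum_iM_{ii}m_i .
\end{equation}
\end{lemma}

\section{Proof of Lemma \ref{lem1}}\label{app:l1}

We may take $t=0$. Write $T=\sum_xw_xe_x$, where $x$ runs over the words $(i)$ and
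$(i,j)$ with letters in $\{1,\dots,N\}$, and
$$w_{(i)}=m_i,\quad e_{(i)}=e_i,\qquad w_{(i,j)}=M_{ij},\quad e_{(i,j)}=e_ie_j .$$
Regularity gives a constant $K$ such that $\sum_{x\ni i}|w_x|\le K$ for every
letter $i$. For a measurable function $f$, put $T_f=\sum_xw_xf(e_x)$. We claim
that, whenever the moments on the right are finite,
\begin{equation}\label{eq:cum}
|\kappa_k(T_f)|\le C_kN\max_x\E|f(e_x)|^k\qquad(k\ge2),
\end{equation}
where $C_k$ depends only on $k$ and $K$.

Indeed, by multilinearity,
$$\kappa_k(T_f)=\sum_{x_1,\dots,x_k}w_{x_1}\cdots w_{x_k}\,
\kappa\big(f(e_{x_1}),\dots,f(e_{x_k})\big).$$
By (C2), a term vanishes if its words split into two nonempty groups with no
letter in common. In every other term, the words can be reordered so that each
word after the first shares a letter with an earlier one. In such an order, the
choices of the first word have total weight $\sum_x|w_x|\le KN$. Each later word
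must contain one of at most $2k$ letters already used, so its choices have total
weight at most $2kK$. There are $k!$ orders. Hence the sum of
$|w_{x_1}\cdots w_{x_k}|$ over the nonzero terms is at most $k!\,KN(2kK)^{k-1}$,
and (C1) gives~\eqref{eq:cum}.

Each $e_x$ is distributed as $e_1$, $e_1^2$ or $e_1e_2$, and these three variables
are square integrable. Taking $k=2$ and $f(y)=y$ gives $\V(T)=O(N)$. Now take
$f(y)=y\,\mathbf 1_{\{|y|\le\ln N\}}$. Applying~\eqref{eq:cum} first to
$y\mapsto y-f(y)$, with dominated convergence, and then to $f$, we obtain
$$\V(T-T_f)=o(N),\qquad
|\kappa_k(T_f/\sqrt N)|\le C_kN^{1-k/2}(\ln N)^k\to0\quad(k\ge3).$$
By the first relation, $(T-\E(T))/\sqrt N$ and $(T_f-\E(T_f))/\sqrt N$ differ by a
term tending to $0$ in $L^2$. In particular $\V(T_f)/N\to\theta$, and the normal
limit follows from (C3).

Finally, \eqref{eq:var} is obtained by adding the variances of the uncorrelated
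summands in
$$T-\E(T)=\sum_i\big[M_{ii}(e_i^2-1)+m_ie_i\big]+\sum_{i<j}(M_{ij}+M_{ji})e_ie_j$$
and using $\tr((M+M^\top)M)=\frac12\sum_{i,j}(M_{ij}+M_{ji})^2$.
\hfill$\blacksquare$

\bigskip

We now change coordinates. For
$u=(s,r,g^\top)^\top\in\R\times\R\times\R^{d-2}$ with $\tau=s/(2\sigma_*^2)<1$, let
$$\psi(u)=\left(\frac{\sigma_*^2}{(1-\tau)^2},\ \rho^*+\frac r{1-\tau},\
\gamma^*+\frac g{1-\tau}\right).$$
The map $\psi$ is a smooth diffeomorphism onto $(0,\infty)\times\R^{d-1}$ and does
not depend on $N$. It satisfies $\psi(0)=\Psi^*$, and its Jacobian matrix at $0$
is $I_d$. Put
$$F(u)=\frac1N\ell_N(\psi(u)),\qquad Z=\nabla F(0),\qquad H=\E(A).$$

\begin{lemma}\label{lem2}
There are constants $c,C,\delta_0>0$ and random variables $R_N=\OP(N^{-1/2})$ such
that:
\begin{itemize}
\item[(a)] $Z=\OP(N^{-1/2})$, and $\sqrt NZ\tod\mathcal N(0,\Sigma)$ if
$\Sigma_N\to\Sigma$;
\item[(b)] on the ball $\|u\|\le\delta_0$, $F$ is smooth and
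$\|\nabla^2F(u)+H\|\le R_N+C\|u\|$;
\item[(c)] for large $N$, the eigenvalues of $H$ lie in $[2c,C]$.
\end{itemize}
\end{lemma}

\section{Proof of Lemma \ref{lem2}}\label{app:l2}

Define two linear functions of $u\in\R^d$ by
$$M_u=\tau I+rG,\qquad m_u=(rz+\chi g)/\sigma_* .$$
By A(ii) and A(iii), the absolute row and column sums of $M_u$ and the absolute
values of the entries of $m_u$ are at most $C\|u\|$. Hence also
$\|M_u\|\le C\|u\|$. Choose $\delta_0$ so that $|\tau|\le1/2$ and $\|M_u\|\le1/2$
when $\|u\|\le\delta_0$.

We have $V=GS$ and $V\mathbf Y=z+\sigma_*Ge$. At the point $\Psi=\psi(u)$, where
$1/\sigma=(1-\tau)/\sigma_*$, this gives
$$\frac{S(\rho)}\sigma=(I-M_u)\frac S{\sigma_*},\qquad
\frac{S(\rho)\mathbf Y-\chi\gamma}\sigma=e-M_ue-m_u .$$
Therefore
\begin{equation}\label{eq:exact}
NF(u)=\text{constant}+\ln|\det(I-M_u)|-\tfrac12\|e-M_ue-m_u\|^2 .
\end{equation}
Differentiating in a direction $v\in\R^d$, we get
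\begin{align}
Nv^\top Z&=e^\top M_ve+m_v^\top e-\tr M_v,\label{eq:score}\\
-Nv^\top\nabla^2F(u)v&=\tr\big([(I-M_u)^{-1}M_v]^2\big)+\|M_ve+m_v\|^2 .
\label{eq:hess}
\end{align}

(a) For fixed $v$, \eqref{eq:score} is a centered regular form. Substituting $M_v$
and $m_v$ in~\eqref{eq:var} and comparing with~\eqref{eq:Sigma} shows that its
variance is $Nv^\top\Sigma_Nv$. Lemma~\ref{lem1} and the Cramér--Wold device
give (a).

(b) Since the Jacobian of $\psi$ at $0$ is $I_d$, the chain rule gives
$\nabla^2F(0)=-A+\sum_jZ_j\nabla^2\psi_j(0)$. As $\E(Z)=0$, it follows that
$\E(\nabla^2F(0))=-H$. For $u=0$ and fixed $v$, \eqref{eq:hess} is a regular form,
so $v^\top(\nabla^2F(0)+H)v=\OP(N^{-1/2})$ by Lemma~\ref{lem1}. By polarization in
the fixed dimension $d$,
$$R_N:=\|\nabla^2F(0)+H\|=\OP(N^{-1/2}).$$
Only the trace in~\eqref{eq:hess} depends on $u$. Since
$\|(I-M_u)^{-1}-I\|\le2\|M_u\|\le1$, this trace differs from its value at $u=0$ by
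at most $6N\|M_u\|\|M_v\|^2\le CN\|u\|\|v\|^2$. This proves (b).

(c) Write $v=(2\sigma_*^2\tau,r,g^\top)^\top$. Taking expectations
in~\eqref{eq:hess} at $u=0$ gives
$$Nv^\top Hv=\tr(M_v^2)+\tr(M_v^\top M_v)+\|m_v\|^2
=\frac12\sum_{i,j}(M_v+M_v^\top)_{ij}^2+\|m_v\|^2,$$
which is at most $CN\|v\|^2$. For the lower bound, keep only the terms $i=j$ and
apply the Cauchy--Schwarz inequality to them, then apply A(v) to $\|m_v\|^2$. For
some $c_0>0$ and all large $N$, this yields
$$v^\top Hv\ge2\left(\tau+r\,\frac{\tr G}N\right)^2+c_0(r^2+\|g\|^2).$$
Since $\tr G/N$ is bounded, each of $\tau^2$, $r^2$ and $\|g\|^2$ is at most a
constant times the right-hand side. This proves (c).
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th1}}\label{app:t1}

Let $q(u)=Q_N(\psi(u))/N=F(u)-\lambda_N\sum_{j\ge4}\psi_j(u)^2$. The last sum is a
smooth function that does not depend on $N$. By Lemma~\ref{lem2}(b), for
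$\|u\|\le\delta_0$,
\begin{equation}\label{eq:q}
\nabla q(0)=Z-P_1,\qquad\|\nabla^2q(u)+H\|\le R_N+Cb_N+C\|u\| .
\end{equation}
With this $C$, fix $\delta\in(0,\delta_0]$ such that $C\delta\le c/2$ and, using
A(iv), such that $\psi_2(u)\in\mathcal R$ when $\|u\|\le\delta$. We have
$\|Z-P_1\|=\OP(N^{-1/2}+a_N)$ and $a_N=O(b_N)=o(1)$. Hence the event
$$\Omega_N=\big\{R_N+Cb_N\le c/2,\ \ \|Z-P_1\|<c\delta/2\big\}$$
has probability tending to one.

On $\Omega_N$, for large $N$, \eqref{eq:q} and Lemma~\ref{lem2}(c) show that all
eigenvalues of $\nabla^2q$ are at most $-c$ on the ball $\|u\|\le\delta$. So $q$
has a unique maximizer $\hat u$ on this ball, and
$$0\le q(\hat u)-q(0)\le\|Z-P_1\|\,\|\hat u\|-\frac c2\|\hat u\|^2 .$$
Consequently $\|\hat u\|\le(2/c)\|Z-P_1\|<\delta$. Thus $\hat u$ is an interior
maximizer, and by strict concavity it is the only stationary point of $q$ in the
ball.

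Set $\hat\Psi=\psi(\hat u)$ on $\Omega_N$, and give it any fixed value elsewhere.
On $\Omega_N$ it is a local maximizer of $Q_N$, and the only stationary point in
the neighborhood $\psi(\{\|u\|<\delta\})$ of $\Psi^*$. Finally,
$\|\hat\Psi-\Psi^*\|\le C\|\hat u\|=\OP(N^{-1/2}+a_N)$.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th2}}\label{app:t2}

On $\Omega_N$ we have $0=\nabla q(\hat u)=Z-P_1+\int_0^1\nabla^2q(t\hat u)\,\hat u\,
\mathrm dt$. By~\eqref{eq:q},
$$\|H\hat u+P_1-Z\|\le(R_N+Cb_N+C\|\hat u\|)\,\|\hat u\| .$$
Moreover $\|\hat\Psi-\Psi^*-\hat u\|\le C\|\hat u\|^2$, $\|H\|\le C$ and
$\|P_2\|\le b_N$. Using $\|\hat u\|=\OP(N^{-1/2}+a_N)$ and $a_N=O(b_N)$, we obtain
$$(H+P_2)(\hat\Psi-\Psi^*)+P_1=Z+\OP\big((N^{-1/2}+b_N)(N^{-1/2}+a_N)\big).$$
After multiplication by $\sqrt N$, the remainder is
$\OP(N^{-1/2}+a_N+b_N+\sqrt Na_Nb_N)$, which tends to $0$ in probability. Since
$H=\E(A)$, the theorem follows from Lemma~\ref{lem2}(a) and Slutsky's lemma.
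\hfill$\blacksquare$

\end{document}
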